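# Fast Saddle Escape Cannot Be Made Reproducible: Lower Bounds with Exact Gradients and Explicit Constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random perturbations let a first-order method leave a strict saddle in $\mathbb R^d$ after a number of gradient evaluations that is logarithmic in $d$. We prove that such a method cannot keep its randomness out of its answer. For every randomized algorithm with $N$ exact value and gradient queries, there is a smooth function on which two independent runs return the same successful point with probability at most $20N^3/d$. Their escape directions are in fact nearly orthogonal. The algorithm may use unlimited randomness, precision and computation. Consequently, pseudo-deterministic saddle escape needs $\Omega(d^{1/3})$ queries, and $\Omega(d^{1/2})$ if the queries lie on a lattice. A polynomial lower bound persists for functions with one saddle and two nondegenerate minimizers, and for the curvature test used as a stopping rule. A complementary algorithm shows that the optimal agreement probability with $d^{o(1)}$ queries is $d^{-1+o(1)}$.

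## 1 Introduction

A deterministic first-order method needs $\Omega(d)$ queries to leave a strict saddle [8], whereas a randomly perturbed one needs polylogarithmically many [14]. Alpay and Alakkad [1] study such a method, Perturbed Saddle-escape Descent (PSD), whose escape episodes each begin with a fresh random vector. Their estimate of the chance that this vector is useful [1, Lemma 7.1] involves only its second and fourth moments. This suggests that an episode needs very little randomness, and raises the question of whether its result must be random at all.

Fixing the seed does not settle the question, since it produces a deterministic method with an $\Omega(d)$ worst case. One could instead hope to use random queries to locate the negative curvature, and then leave the saddle by a canonical rule. Independent runs would agree, and one seed could serve every episode. We show that this improvement is impossible, and we determine the best agreement probability up to a factor polynomial in the number of queries. No result of [1] is used in the proofs.

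### 1.1 Our Contributions

- **A lower bound for all first-order methods.** Two runs of an $N$-query algorithm can be forced to escape in nearly orthogonal directions, except with probability $O(N^3/d)$ (Theorem 3.1). The oracle is exact, and the algorithm may branch and round arbitrarily.
- **An exponential separation.** At fixed condition number, randomized escape takes $O(\log d)$ queries and pseudo-deterministic escape takes $d^{\Omega(1)}$ (Corollary 3.2).
- **Three variants.** Neither the choice between two minimizers nor the stopping test can be made reproducible. Adaptively repeated episodes consume about $\log_2 d$ random bits each (Section 4).
- **A matching dependence on dimension.** A fixed pool of $O(d)$ starting vectors suffices to escape every strict saddle (Theorem 5.1).

### 1.2 Related Work

**Query complexity of saddle escape.** Jin et al. [14] obtained polylogarithmic dependence on $d$, and Zhang and Li [17] reduced it to one logarithm. A logarithm is necessary for the related eigenvector problem [16]. Dragomir et al. [8, §9.2] prove the folklore deterministic bound $\Omega(d)$. Recent randomized lower bounds [18] settle the dependence on accuracy for first-order stationarity. We know of no earlier superlogarithmic bound in $d$ for randomized methods with reproducible output.

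**Reproducible optimization.** Ahn et al. [2] bound the deviation between two runs of a convex optimization method. There the deviation comes from inexact gradients or inexact initialization. Both are exact here.

**Pseudo-determinism.** Gat and Goldwasser [9] introduced randomized algorithms with a canonical output. Query lower bounds appear in [10, 11]. In particular, finding a canonical 1 in an $n$-bit string with at least $n/2$ ones takes $\Omega(\sqrt n)$ bit queries [11]. This does not transfer directly to our model, because one gradient can reveal a whole string encoded in a Hessian. Hoza and Klivans [13] study the reuse of random bits across adaptive calls. Corollary 4.3 follows their idea of conditioning the seed on earlier outputs.

**Topology and decision trees.** Fixed-point and Borsuk–Ulam arguments give lower bounds for replicable learning [5, 6, 7]. In that setting the output law depends continuously on the instance. With an exact oracle it need not, and restoring continuity is the main work of this paper. We also borrow the observation of Benjamini, Schramm and Wilson [4] that two runs which rarely read the same random variable are almost independent.

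## 2 Mathematical Framework

### 2.1 Notation

Fix $\ell,\rho,\epsilon>0$ and $d\ge3$. Put $\gamma=\sqrt{\rho\epsilon}$ and $\kappa=\ell/\gamma$, and assume $\kappa\ge14$. Norms are Euclidean or operator norms. We write $\hat x=x/\|x\|$, with $\hat 0=0$, and $\operatorname{clip}$ for projection onto $[0,1]$. The starting point is the origin, and $\Delta_f=f(0)-\inf f$.

### 2.2 Regularity Assumptions

As in [1], $\mathcal F$ is the class of functions on $\mathbb R^d$ with $\ell$-Lipschitz gradient, $\rho$-Lipschitz Hessian and bounded initial sublevel set. The origin is a *strict saddle* if $\|\nabla f(0)\|\le\epsilon$ and $\lambda_{\min}(\nabla^2f(0))<-\gamma$.

### 2.3 Oracle Model and Success Condition

An *$N$-query algorithm*, $N\ge1$, draws a seed from an arbitrary probability space. It queries points $x_1,\dots,x_N$ and receives $(f(x_j),\nabla f(x_j))$ exactly. Each query, and the output, is a measurable function of the seed and the earlier answers, defined for every answer sequence.

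The algorithm is *discrete* if all its queries lie in a fixed set without accumulation points, such as a lattice of any mesh. We set

$$
\Lambda=\begin{cases}N^2&\text{in general},\\ N&\text{for a discrete algorithm},\end{cases}
\qquad \theta=\frac{4\Lambda}{d},\qquad \chi=\frac{12N\Lambda}{d}.
$$

**Definition 2.1.** A point $x$ is *successful* if $f(x)<f(0)$, or if it is an $(\epsilon,\gamma)$-second-order stationary point, meaning that $\|\nabla f(x)\|\le\epsilon$ and $\nabla^2f(x)\succeq-\gamma I$.

Our lower bounds therefore cover both a single escape episode and a complete optimization method.

## 3 The Lower Bound

Let $\mathcal M$ be the set of symmetric matrices with $0\preceq A\preceq I$, and let $R=4\gamma/\rho$. Define

$$
h(x)=\gamma\|x\|^2-4\gamma R^2\Big(\sqrt{1+\|x\|^2/R^2}-1\Big),\qquad
f_A(x)=h(x)+\frac\ell4\,x^\top(I-A)x .
$$

We call $f$ *$\alpha$-close to $f_A$* if $E=f-f_A$ is smooth, $E(0)=0$, $\nabla E(0)=0$, and the derivatives of $E$ of orders $0$ to $3$ have norm at most $\alpha$ everywhere.

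The correction $E$ matters. On the functions $f_{uu^\top}$, a single gradient at a Gaussian point reveals $uu^\top$ exactly, after which a canonical minimizer is easy to return.

### 3.1 Main Theoretical Result

**Theorem 3.1 (Independent Runs Escape in Nearly Orthogonal Directions).** *For every $N$-query algorithm and every $t>0$, there is a smooth $f\in\mathcal F$ with a strict saddle at the origin and $\Delta_f\le17\epsilon^{3/2}/\sqrt\rho$ such that the outputs $X,X'$ of two independent runs satisfy*

$$
\mathbb P\Big(X,X'\text{ are successful and }|\langle\hat X,\hat X'\rangle|\ge\frac7\kappa+t\Big)\le\chi+\frac{2}{dt^2}.
$$

*Proof.* We use Lemmas 3.3 and 3.4 below, with the tolerance $\alpha$ of Lemma 3.3.

1. **Annihilating frequently visited points.** For $\mu\in[0,1]^{\mathcal C}$, let $P_s$ be the orthogonal projector onto the orthogonal complement of the atoms $z$ with $\mu_z>s$. Set
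$$
\Pi=\Pi(\mu)=\frac2\theta\int_{\theta/2}^{\theta}P_s\,ds. \tag{3.1}
$$
Replacing $\mu$ by $\mu'$ changes the integrand on a set of measure at most $\|\mu-\mu'\|_1$, so $\Pi$ is continuous. Moreover $\Pi\in\mathcal M$, and $\Pi z=0$ whenever $\mu_z>\theta$.

2. **Damping frequent output directions.** For $\Sigma\succeq0$ with $\operatorname{tr}\Sigma\le1$, define
$$
W=\Pi\Sigma\Pi,\qquad A=\Pi\,\varphi(W)\,\Pi,\qquad \varphi(\lambda)=\min\{1,2/(d\lambda)\},
$$
with $\varphi(0)=1$. Then $A\in\mathcal M$ depends continuously on $(\mu,\Sigma)$.

3. **The fixed point.** The map
$$
(\mu,\Sigma)\longmapsto\Big(V(A,\mu),\ \int\hat x\hat x^\top\,d\nu_{A,\mu}(x)\Big)
$$
sends a compact convex set continuously into itself. By Brouwer's theorem it has a fixed point, at which $(A,\mu)$ is balanced.

4. **The saddle survives.** Since $\sum_C\mu_C\le\Lambda$, fewer than $2\Lambda/\theta=d/2$ atoms have $\mu_z>\theta/2$. Thus $\Pi$ is the identity on a subspace of codimension less than $d/2$. Since $\operatorname{tr}W\le1$, the same holds for $\varphi(W)$. The two subspaces share a nonzero vector, so $\|A\|=1$.

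5. **Bounding the correlation.** Under $\nu\otimes\nu$, where $\nu=\nu_{A,\mu}$,
$$
\mathbb E(\hat X^\top A\hat X')^2=\operatorname{tr}(A\Sigma A\Sigma)=\operatorname{tr}\big((\varphi(W)W)^2\big)\le\frac2d .
$$
Markov's inequality bounds the probability of $|\hat X^\top A\hat X'|\ge t$ by $2/(dt^2)$. By Lemma 3.4 and averaging, some $f$ that is $\alpha$-close to $f_A$ gives this event probability at most $\chi+2/(dt^2)$ for two actual runs. For successful outputs, Lemma 3.3(b) and Cauchy–Schwarz give $|\hat X^\top(I-A)\hat X'|\le7/\kappa$. The event in the theorem therefore implies $|\hat X^\top A\hat X'|\ge t$. ∎

**Corollary 3.2 (Agreement and List Size).** *Every $N$-query algorithm has an instance as above on which two runs return the same successful point with probability at most $20N\Lambda/d$. In particular:*

- *If on every such instance it returns one fixed successful point with probability at least $2/3$, then $N\ge(d/45)^{1/3}$. For a discrete algorithm, $N\ge(d/45)^{1/2}$.*
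- *If on every such instance its output lies with probability at least $1/2$ in some list of $L$ successful points, then $L\ge d/(80N\Lambda)$.*

*Proof.* Take $t=1/2$ and use $\chi+8/d\le20N\Lambda/d$. The two hypotheses give agreement probabilities of at least $4/9$ and $1/(4L)$. ∎

**Lemma 3.3 (Geometry of the Hard Family).** *There is $\alpha>0$, depending only on $\ell,\rho,\epsilon,d$, such that the following hold whenever $A\in\mathcal M$ and $f$ is $\alpha$-close to $f_A$.*

*(a) We have $f\in\mathcal F$, $\nabla f(0)=0$ and $\Delta_f\le17\epsilon^{3/2}/\sqrt\rho$.*

*(b) If $\|A\|=1$, the origin is a strict saddle, and every successful $x$ is nonzero and satisfies $\hat x^\top(I-A)\hat x\le7/\kappa$.*

*(c) If $A=0$, then $\nabla^2f(0)\succ0$.*

*(d) If $A=uu^\top$ with $\|u\|=1$, then $f$ has exactly three critical points, all nondegenerate: the origin and two local minimizers.*

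**Lemma 3.4 (Decoupling).** *Fix $\alpha>0$ and an $N$-query algorithm with outputs in any measurable space. There is a finite set $\mathcal C$, some of whose elements are points of $\mathbb R^d$ called atoms. For each $(A,\mu)\in\mathcal M\times[0,1]^{\mathcal C}$ there are*

- *a vector $V(A,\mu)\in[0,1]^{\mathcal C}$, continuous in $(A,\mu)$, with $\sum_CV_C(A,\mu)\le\Lambda$, and*
- *a law $\nu_{A,\mu}$ on outputs, continuous in total variation,*

*with the following property. Call $(A,\mu)$* balanced *if*

$$
V(A,\mu)=\mu\qquad\text{and}\qquad Az=0\ \text{ for every atom $z$ with }\mu_z>\theta .
$$

*For a balanced pair, there is a random function with finitely many possible values, each $\alpha$-close to $f_A$. If we draw it once and run the algorithm on it with two independent seeds, the law of the two outputs is within total variation distance $\chi$ of $\nu_{A,\mu}\otimes\nu_{A,\mu}$.*

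Both lemmas are proved in Appendix A.

## 4 Variants

### 4.1 Two Isolated Minimizers

The functions in Theorem 3.1 may have many near-minimizers. The obstruction does not depend on this.

**Theorem 4.1.** *For every $N$-query algorithm there is $f\in\mathcal F$, whose only critical points are a strict saddle at the origin and two nondegenerate local minimizers, such that*

$$
\mathbb P\big(X,X'\text{ are successful and }\langle X,X'\rangle>0\big)\le\tfrac12+\chi .
$$

*Proof.* Assign distinct positive numbers $t_z$ to the atoms. For a unit vector $u$, let $s_u(x)$ be $2\langle u,\hat x\rangle$ truncated to $[-1,1]$. Define

$$
G_i(u,\mu)=\sum_z(\mu_z-\theta)_+\,t_z^{\,i-1}\langle u,z\rangle\quad(1\le i\le d-2),\qquad
G_{d-1}(u,\mu)=\int s_u\,d\nu_{uu^\top,\mu}.
$$

The map $G$ is continuous and odd in $u$, while $V(uu^\top,\mu)$ is even in $u$. Lemma A.1 gives $(u,\mu)$ with $G=0$ and $V(uu^\top,\mu)=\mu$.

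At most $\Lambda/\theta=d/4\le d-2$ atoms have $\mu_z>\theta$. The first $d-2$ equations form a Vandermonde system, so $u$ is orthogonal to each of these atoms. Hence $(uu^\top,\mu)$ is balanced.

The last equation gives $\nu(s_u=1)\le1/2$ and $\nu(s_u=-1)\le1/2$. So the event $s_u(X)=s_u(X')\in\{-1,1\}$ has probability at most $1/2$ under $\nu\otimes\nu$. By Lemma 3.4, it has probability at most $1/2+\chi$ on some $f$ that is $\alpha$-close to $f_{uu^\top}$.

By Lemma 3.3(b), successful points have $\langle u,\hat x\rangle^2\ge1/2$, and thus $s_u(x)=\pm1$. Two such points with opposite signs have nonpositive inner product. Lemma 3.3(d) describes the critical points. ∎

### 4.2 The Stopping Test

PSD decides when to stop by estimating the least Hessian eigenvalue. A test of this kind may answer either way in a gap between two thresholds. Even so, its answer cannot be made a function of $f$.

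**Theorem 4.2.** *Suppose an $N$-query test accepts with probability at least $2/3$ when $\nabla^2f(0)\succ0$, and at most $1/3$ when the origin is a strict saddle, for all $f\in\mathcal F$ with $\nabla f(0)=0$. If $\chi<1/6$, then on some such $f$ two runs disagree with probability at least $1/2-\chi$.*

*Proof.* For $a\in[0,1]$, let $A=a\Pi(\mu)$ with $\Pi$ as in (3.1), and let $p$ be the acceptance probability under $\nu_{A,\mu}$. A Brouwer fixed point of

$$
(\mu,a)\mapsto\big(V(A,\mu),\ \operatorname{clip}(a+p-\tfrac12)\big)
$$

gives a balanced pair. If $p>1/2$, then $a=1$ and $\|A\|=1$. Lemmas 3.3(b) and 3.4 then give $p\le1/3+\chi<1/2$, a contradiction. If $p<1/2$, then $a=0$, and Lemma 3.3(c) gives the contradiction $p\ge2/3-\chi>1/2$. Thus $p=1/2$, and the claim follows from Lemma 3.4 by averaging. ∎

### 4.3 Repeated Episodes

Consider an escape routine with one seed of $b$ uniform bits and unlimited memory. It is called $M$ times and makes $N$ queries per call. Each call presents a function in $\mathcal F$ with a strict saddle at the origin, chosen according to the earlier outputs.

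**Corollary 4.3.** *If all $M$ calls succeed with probability at least $1/2$ under every such choice of functions, then*

$$
b\ge M\log_2\frac{d}{20N^3}-2 .
$$

*Proof.* Condition on the earlier outputs. The conditional law of the seed defines a randomized algorithm for the next call, since the memory is determined by the seed. Choose the next function by Corollary 3.2.

By induction, the squared probabilities of all successful output sequences sum to at most $(20N^3/d)^M$. At most $2^b$ sequences occur, so Cauchy–Schwarz gives $1/4\le2^b(20N^3/d)^M$. ∎

## 5 A Matching Escape Algorithm

The following method draws its starting vectors from a fixed pool. Its inner loop is the finite-difference power method, in the spirit of [3, 17].

> **Algorithm 1: Finite-Pool Escape**
>
> **Input:** block size $k$, failure probability $\delta\in(0,1)$, an integer $S\ge2d/(k\delta)$.
>
> **Parameters:** $n=Sk$, $\ \eta=1/(25n^2)$, $\ s=\eta\gamma/(50\rho)$, $\ T=1+\lceil10\kappa\ln(1/\eta)\rceil$.
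>
> 1. Split the pool of Lemma 5.2 into $S$ fixed blocks of size $k$. Choose one block uniformly.
> 2. For each vector $v$ in the block, repeat $T$ times:
>    - evaluate $f$ at the two candidates $\pm(\gamma/\rho)v$;
>    - set $w=v-(\nabla f(sv)-\nabla f(0))/(s\ell)$;
>    - if $w\ne0$, replace $v$ by $\hat w$.
> 3. Return the first candidate of least value.

**Theorem 5.1.** *Let $f\in\mathcal F$ have a strict saddle at the origin. Algorithm 1 makes $1+3kT$ queries. With probability at least $1-\delta$, it decreases $f$ by at least $\epsilon^{3/2}/(12\sqrt\rho)$. Two runs return the same successful point with probability at least $(1-\delta)/S$.*

**Lemma 5.2 (A Universal Pool).** *For $n\ge2d$ and $\eta=1/(25n^2)$, there are unit vectors $\xi_1,\dots,\xi_n$ such that every unit vector $u$ has $|\langle u,\xi_i\rangle|<\eta$ for fewer than $2d$ indices $i$.*

The proofs are in Appendix A.4.

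Let $\operatorname{Agr}(N,d)$ be the best probability of returning the same successful point twice that an $N$-query algorithm can guarantee at every strict saddle. Theorem 5.1 and Corollary 3.2 give absolute constants $c,C>0$ such that

$$
\frac{cN}{\kappa d\log d}\ \le\ \operatorname{Agr}(N,d)\ \le\ \frac{20N^3}{d}
\qquad\text{for } C\kappa\log d\le N\le d .
$$

In this range, $\operatorname{Agr}(N,d)=d^{-1+o(1)}$ whenever $N=d^{o(1)}$.

With $k=1$ and $\delta=1/(2M)$, Algorithm 1 uses $\lceil\log_2(4dM)\rceil$ bits per call. So the leading constant of Corollary 4.3 is also optimal when $M$ and $\kappa$ are $d^{o(1)}$.

## 6 Limitations and Comparison

**Remark 6.1 (The power of $N$).** We do not determine the exact pseudo-deterministic query complexity. With $n=4d$ in Lemma 5.2, more than half of the pool vectors lead to an escape, and each can be tested with $O(\kappa\log d)$ queries. Reproducible escape thus reduces to finding a canonical 1 in a dense string. A lower bound $d^{1/2+c}$ with $c>0$, at fixed $\kappa$, would therefore improve the bound of [11] for that problem.

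**Remark 6.2 (Scope).** Finite-difference Hessian–vector products are covered, with arbitrarily small and adaptively chosen steps. An exact Hessian–vector oracle is not covered. The hard function depends on the algorithm, so the results concern worst-case guarantees. Corollary 4.3 concerns separate calls to a subroutine, and we do not claim it for successive saddles of one function.

| Requirement, at fixed $\kappa$ | Queries sufficient | Queries necessary |
|---|---|---|
| Randomized | $O(\log d)$ | $\Omega(\log d)$ for eigenvectors [16] |
| Pseudo-deterministic | $O(d)$ | $\Omega(d^{1/3})$ (this work) |
| Pseudo-deterministic, fine lattice | $O(d)$ | $\Omega(d^{1/2})$ (this work) |
| Deterministic | $O(d)$ | $\Omega(d)$ [8] |

*Table 1: The cost of one escape. The $O(d)$ entries come from forming a finite-difference Hessian.*

## Appendix A: Detailed Proofs

### A.1 Proof of Lemma 3.4 (Decoupling)

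We cover almost all possible queries by small cells. On each cell we replace $A$ by an independent random rounding, which makes the law of a run continuous in $A$. A frequently visited cell would give two runs shared randomness, so we switch such cells off. Balance ensures that this is harmless.

Write $g_A(x)=-\frac\ell4x^\top Ax$, so that $f_A=f_0+g_A$. Let $C^r$ denote the open $r$-neighbourhood of a set $C$. Put

$$
\beta=\frac{N\theta}{2(N+\Lambda/\theta)},\qquad r_0=1 .
$$

**Step 1: Cells, states and reference runs.** For each generation $j=1,\dots,N$, Step 2 constructs:

- a finite family $\mathcal C_j$ of disjoint nonempty compact sets, called cells;
- a radius $r_j>0$;
- smooth functions $\phi_C:\mathbb R^d\to[0,1]$, equal to $1$ near $C$ and compactly supported in $C^{r_j}$;
- a finite set $\mathcal N_j\subset\mathcal M$.

Let $\mathcal C$ be the disjoint union of the $\mathcal C_j$. The *atoms* are the one-point cells, and $Z_{<j}$ is the set of atoms from generations before $j$.

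A cell $C\in\mathcal C_j$ has a state $\omega_C\in\mathcal N_j\cup\{\mathrm{off}\}$. It is *on* if its state is a matrix. Given the states $\omega$, define

$$
\phi_j=\sum_{C\in\mathcal C_j\text{ on}}\phi_C,\qquad
\psi_C=\phi_C\prod_{i<j}(1-\phi_i)\quad(C\in\mathcal C_j),\qquad
F_j^\omega=f_0+\sum_{C\in\mathcal C_{\le j}\text{ on}}\psi_C\,g_{\omega_C}.
$$

In a *reference run*, the $j$th query is answered with the value and gradient of $F_j^\omega$. Given $\omega$, this run does not involve $A$. Its $j$th query depends only on the seed and on the states of generations before $j$.

**Step 2: Constructing generation $j$.** The earlier generations have finitely many state assignments. Let $m_j$ be the sum, over all of them, of the law of the $j$th reference query. This is a finite Borel measure. Choose the cells in $\mathbb R^d\setminus Z_{<j}$ so that:

1. each has diameter at most $r_{j-1}/2$;
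2. each is an atom or has $m_j$-mass at most $\beta$;
3. the complement of $Z_{<j}\cup\bigcup_{C\in\mathcal C_j}C$ has $m_j$-mass at most $\beta$.

To do this, first take as atoms the finitely many points outside $Z_{<j}$ of mass greater than $\beta/2$. Every remaining point has an arbitrarily small neighbourhood of mass at most $\beta$. Cover the remaining points by countably many such neighbourhoods and make the pieces disjoint. Keep finitely many pieces and shrink them to compact sets by inner regularity, losing mass at most $\beta$ in total.

Choose $r_j\le r_{j-1}/4$ so small that the sets $C^{2r_j}$, $C\in\mathcal C_j$, are pairwise disjoint and avoid $Z_{<j}$. Then

$$
\operatorname{diam}C^{r_j}\le r_{j-1}. \tag{A.1}
$$

For a discrete algorithm, take all cells to be points of its query set, and require that $C^{2r_j}$ contain no other point of that set.

Now fix the functions $\phi_C$. They have compact support, and there are finitely many on/off patterns. Hence there is $\eta_j>0$ such that, for every pattern, every $C\in\mathcal C_j$ and all $\|B-A\|\le\eta_j$,

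$$
\text{the derivatives of orders }0,\dots,3\text{ of }\ \psi_C(g_B-g_A)\ \text{ have norm at most }\alpha/N. \tag{A.2}
$$

Let $\mathcal N_j$ be a finite $(\eta_j/2)$-net of $\mathcal M$. This completes generation $j$.

**Step 3: The continuous model.** Given $(A,\mu)$, draw the states independently. A cell $C\in\mathcal C_j$ is off with probability $\operatorname{clip}(\mu_C/\theta-1)$. Otherwise its state is $B\in\mathcal N_j$ with probability proportional to $(\eta_j-\|B-A\|)_+$.

Say that a run *visits* $C\in\mathcal C_j$ if one of its queries lies in $C^{2r_j}$. Let $V_C(A,\mu)$ be the probability that the reference run visits $C$, and let $\nu_{A,\mu}$ be the law of its output. Both average over the seed and the states.

Both are finite mixtures whose components do not depend on $(A,\mu)$ and whose weights are continuous. This proves the continuity claims. A query visits at most one cell per generation, and at most one cell in total in the discrete case. Hence $\sum_CV_C\le\Lambda$.

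**Step 4: The actual function.** From now on let $(A,\mu)$ be balanced, and define

$$
f^\omega=f_A+\sum_{C\text{ on}}\psi_C\,(g_{\omega_C}-g_A).
$$

Supports within a generation are disjoint, and each summand vanishes with its gradient at the origin. By (A.2), $f^\omega$ is $\alpha$-close to $f_A$. A telescoping sum gives

$$
f^\omega-F_j^\omega=g_A\prod_{i\le j}(1-\phi_i)+\sum_{C\in\mathcal C_{>j}\text{ on}}\psi_C\,(g_{\omega_C}-g_A). \tag{A.3}
$$

This difference has zero value and gradient at the $j$th query $x$ in two cases.

- If $x$ lies in an on cell of generation $i\le j$, every term contains the factor $1-\phi_i$, which vanishes near $x$.
- If $x$ is an off atom of generation at most $j$, then $\mu_x>\theta$, so $Ax=0$. The first term and its gradient vanish at $x$. The other terms vanish near $x$, because later supports avoid earlier atoms.

The law of the $j$th reference query is dominated by $m_j$. So this query misses both $Z_{<j}$ and the cells of $\mathcal C_j$ with probability at most $\beta$. The only remaining case is that it lies in an off cell of $\mathcal C_j$ that is not an atom. Such a cell has $\mu_C>\theta$ and $m_j$-mass at most $\beta$. Over all generations, at most $\Lambda/\theta$ cells have $\mu_C>\theta$.

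Thus the actual and reference runs with the same seed coincide, except with probability

$$
(N+\Lambda/\theta)\beta=N\theta/2. \tag{A.4}
$$

**Step 5: Two reference runs are almost independent.** Call a cell *live* if $\mu_C<2\theta$. Every other cell is off with probability one. Say that a query $x$ *reads* $C\in\mathcal C_i$ if $C$ is live and $x\in C^{r_i}$. The reference answer at $x$ is determined by the states that $x$ reads.

Take independent seeds $\sigma,\sigma'$ and independent state vectors $\omega,\omega'$. Let $\mathcal R$ be the set of cells read by the run $(\sigma,\omega)$. Define $\omega''$ to equal $\omega$ on $\mathcal R$ and $\omega'$ elsewhere.

For fixed $\sigma$, the first run is a decision tree on independent variables. Resampling its unread variables preserves both the run and the product law. Therefore the runs $(\sigma,\omega'')$ and $(\sigma',\omega'')$ are distributed as two reference runs on common states, and the first equals the run $(\sigma,\omega)$. On the other hand, the outputs of $(\sigma,\omega)$ and $(\sigma',\omega')$ have law $\nu_{A,\mu}\otimes\nu_{A,\mu}$. The two pairs coincide unless the run $(\sigma',\omega')$ reads a cell of $\mathcal R$.

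For each query $x$ of the first run that reads some cell, select the cell $C\in\mathcal C_i$ of earliest generation that it reads. Any other cell read by $x$ is some $D\in\mathcal C_j$ with $j>i$. By (A.1), $D^{r_j}\subset C^{2r_i}$.

To read a cell of $\mathcal R$, the run $(\sigma',\omega')$ must therefore visit one of at most $N$ selected cells. It is independent of the selection, and it visits each selected cell with probability $V_C=\mu_C<2\theta$. So the pairs differ with probability at most $2N\theta$.

Adding (A.4) once for each run bounds the total variation distance by $3N\theta=\chi$. ∎

### A.2 Proof of Lemma 3.3 (Geometry)

On a suitably parametrized unit-speed line, $\sqrt{1+\|y\|^2}$ equals $\sqrt{a^2+t^2}$ with $a\ge1$. Its second derivative lies in $[0,1]$. Its third derivative has absolute value $3a^2|t|(a^2+t^2)^{-5/2}\le0.86$. The norm of a symmetric trilinear form on Euclidean space is attained on the diagonal. Hence $\nabla^2h$ is $0.86\rho$-Lipschitz, and

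$$
-2\gamma I\preceq\nabla^2h\preceq2\gamma I,\qquad \nabla^2h(0)=-2\gamma I,\qquad
\nabla h(x)=\Big(2\gamma-\frac{4\gamma}{\sqrt{1+\|x\|^2/R^2}}\Big)x .
$$

Also $h$ is coercive, with minimum $-\gamma R^2=-16\epsilon^{3/2}/\sqrt\rho$ at $\|x\|=\sqrt3R$.

Take $\alpha\le\min\{\gamma/10,\ \rho/10,\ \epsilon^{3/2}/\sqrt\rho\}$. Parts (a) and (c) follow from these bounds and $\kappa\ge14$.

For (b), note that $|E(x)|\le\alpha\|x\|^2/2$, $\|\nabla E(x)\|\le\alpha\|x\|$ and $\lambda_{\min}(\nabla^2f(0))\le-1.9\gamma$. In particular, the origin is a strict saddle and is not successful. Let $x\ne0$ and $q=\hat x^\top(I-A)\hat x$.

- If $f(x)<0$, then $h(x)\ge-\gamma\|x\|^2$ gives $\ell q/4\le\gamma+\alpha/2$.
- If $x$ is second-order stationary, the Lipschitz bound on the Hessian gives $\|x\|\ge0.9\gamma/\rho$. Then $\|\nabla f(x)\|\le\gamma^2/\rho\le\frac{10}9\gamma\|x\|$. Taking the inner product of the gradient with $x$ yields $\ell q/2\le(\frac{10}9+2+\frac1{10})\gamma$.

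In both cases $q\le7/\kappa$.

For (d), the gradient formula and $\ell/2>2\gamma$ force every critical point of $f_{uu^\top}$ onto the line $\mathbb Ru$. These points are $0$ and $\pm\sqrt3Ru$. The Hessian eigenvalues are $-2\gamma$ and $\ell/2-2\gamma$ at the origin, and $3\gamma/2$ and $\ell/2$ at the other two points. Outside small neighbourhoods of the three points, the gradient is bounded away from zero.

A sufficiently small $C^2$ change therefore leaves exactly one critical point in each neighbourhood, of the same index, and creates no others. By rotation invariance the tolerance is independent of $u$. Decrease $\alpha$ accordingly. ∎

### A.3 A Fixed-Point Lemma

The next statement combines the Brouwer and Borsuk–Ulam theorems. Its proof is the standard parity argument for the latter [15, §2.2].

**Lemma A.1.** *Let $G:\mathbb S^{d-1}\times[0,1]^m\to\mathbb R^{d-1}$ and $U:\mathbb S^{d-1}\times[0,1]^m\to[0,1]^m$ be continuous. Suppose that $G$ is odd and $U$ is even in the first argument. Then $G(u,\mu)=0$ and $U(u,\mu)=\mu$ for some $(u,\mu)$.*

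*Proof.* Extend both maps to $\mu\in\mathbb R^m$ by clipping each coordinate. For $s\in[0,1]$, put

$$
H_s(u,\mu)=\big(sG(u,\mu)+(1-s)(u_1,\dots,u_{d-1}),\ \ \mu-sU(u,\mu)\big).
$$

By the symmetries, $H_s$ is a section of a vector bundle of rank $d-1+m$ over $\mathbb{RP}^{d-1}\times\mathbb R^m$, a manifold of the same dimension. All zeros lie in the compact set $\mathbb{RP}^{d-1}\times[0,1]^m$. The mod 2 intersection number with the zero section is therefore independent of $s$ [12, Chapter 2]. The section $H_0$ has exactly one zero, $(\pm e_d,0)$, and it is transverse. So $H_1$ has a zero. ∎

### A.4 Proofs of Lemma 5.2 and Theorem 5.1

*Proof of Lemma 5.2.* Draw the $\xi_i$ independently and uniformly from the sphere. A coordinate of such a vector has density at most $\sqrt d/2$. Hence $\mathbb P(|\langle u,\xi_i\rangle|\le2\eta)\le2\eta\sqrt d$ for each fixed unit vector $u$.

Take an $\eta$-net of the sphere with at most $(3/\eta)^d$ points. The probability that some net point has $2d$ such indices is at most

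$$
\Big(\frac3\eta\Big)^d\Big(\frac{en}{2d}\Big)^{2d}(2\eta\sqrt d)^{2d}=\Big(\frac{3e^2n^2\eta}{d}\Big)^d<1 .
$$

Fix a pool for which this does not happen, and approximate an arbitrary $u$ by a net point. ∎

*Proof of Theorem 5.1.* Let $H=\nabla^2f(0)$, and let $u$ be a unit eigenvector for its least eigenvalue. By Lemma 5.2, all but at most $2d/k\le\delta S$ blocks contain a vector $v_0$ with $|\langle u,v_0\rangle|\ge\eta$. Let $v_t$ be the iterates from such a vector, and put $c_t=|\langle u,v_t\rangle|$.

The matrix $B=I-H/\ell$ is positive semidefinite, with largest eigenvalue $\lambda\ge1+1/\kappa$ at $u$. Taylor's theorem gives

$$
\|w-Bv_t\|\le\frac{\rho s}{2\ell}=\frac{\eta}{100\kappa}.
$$

Suppose that $v_t^\top Hv_t>-\gamma/2$ for all $t<T$. Since $B^2\preceq\lambda B$, we have $\|Bv_t\|^2\le\lambda(1+\frac1{2\kappa})$. By induction $c_t\ge\eta$, and

$$
\frac{c_{t+1}}{c_t}\ \ge\ \sqrt{\frac{\lambda}{1+\frac1{2\kappa}}}\cdot\frac{1-\frac1{100\kappa}}{1+\frac1{100\kappa}}
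\ \ge\ \Big(1+\frac1{7\kappa}\Big)\Big(1-\frac1{50\kappa}\Big)\ \ge\ e^{1/(10\kappa)}.
$$

This gives $c_T>1$, which is impossible. So some $t<T$ has $v_t^\top Hv_t\le-\gamma/2$. With $r=\gamma/\rho$,

$$
\min_\pm f(\pm rv_t)\le f(0)-\frac{\gamma r^2}4+\frac{\rho r^3}6=f(0)-\frac{\epsilon^{3/2}}{12\sqrt\rho}.
$$

Finally, the output is determined by the block. Two runs choose the same good block with probability at least $(1-\delta)/S$. ∎
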